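# Sorting cannot replace sampling: the nearly quadratic cost of nested Nyström landmarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Determinantal sampling selects $k$ landmarks whose expected Nyström error is at most $k+1$ times the sum of the discarded eigenvalues. Sorting and greedy pivoting instead rank the data once and use the first $k$ points at rank $k$. We show that no ranking, however it is computed, can inherit the guarantee of sampling at all ranks. For arbitrarily large $n$ we give an explicit real positive-definite $n\times n$ kernel on which every ordering, at some rank, loses a factor of order at least $n^2/\log^2 n$. The loss holds against both the eigenvalue tail and the best subset of the same size. A known coupling of determinantal measures gives an upper bound of order $n^2$, so the exponent 2 is exact. More generally, the worst-case factor for serving $r$ ranks, none above $K$, is $rK$ to within $O(\log^2 2r)$. We also give kernels on which every ordering loses at least order $k/\log n$ at most ranks $k$. All results concern exactly $k$ landmarks at rank $k$. The examples have rapidly decaying spectra, which we show to be necessary for a nearly quadratic loss.

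kernel methods | low-rank approximation | pivoting | lower bounds

The Nyström method approximates a positive-semidefinite kernel from a few of its columns, called landmarks. Belabbas and Wolfe (1) proposed two ways of choosing them. The first samples a set of $k$ indices with probability proportional to its principal minor, and is within a factor $k+1$ of the eigenvalue tail in expectation. The second sorts the diagonal and keeps the first $k$ indices. It is deterministic and serves every rank at once, but its error bound does not involve the spectrum. Belabbas and Wolfe remark that a deterministic and cheaper rule may have to give up the stronger guarantee.

One might blame this weakness on the diagonal and look for a better statistic to sort by. This article determines how far that search can go. We allow the ordering to depend on the whole kernel, with unlimited computation. Even so, the best factor that can be guaranteed simultaneously at ranks $1,\dots,K$ is $K^{2-o(1)}$, compared with $K+1$ when each rank has its own subset.

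Our main result is the example that proves this lower bound. We then locate the trade-off between the number of ranks served and the error, and examine what an ordering can achieve at a typical rank.

## Sorting Methods in Kernel Approximation

Landmark selection rules fall into two groups.

**Rules that are told the rank.** Determinantal sampling (1), known for rectangular matrices as volume sampling (2), is of this kind. It can be derandomized without loss (3, 4), and its factor $k+1$ is optimal (2). Determinism by itself therefore costs nothing. The sets chosen for different ranks, however, need not be related.

**Rules that produce an ordering.** These include sorting by a fixed score, forward selection (5), backward elimination, and Cholesky factorization with any diagonal pivoting rule. Their landmark sets are nested, so that columns already computed are kept when the rank grows. Particular rules can lose exponential factors. For largest-diagonal pivoting this goes back to Kahan's matrix (6, 7). For randomly pivoted Cholesky the factor after $k$ steps is $2^k$ (8, 9), although additional pivots restore near-optimal accuracy (10).

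Those examples do not exclude a better rule. The known lower bounds that cover all rules apply to every subset of a given size, and so cannot exceed $k+1$. The closest to our setting is due to Dereziński, Khanna and Mahoney (11). For prescribed ranks $k_1<k_2<\cdots$, they give one matrix on which every subset of size $k_i$ loses almost $k_i-k_{i-1}$. We know of no earlier lower bound above $k+1$ that holds for all orderings.

There are related results for other problems. In metric $k$-median clustering, a single ordering is within a constant factor of optimal for all $k$ (12). In Gaussian elimination, some orthogonal matrices have growth of order $n$ under every pivoting strategy (13), and random ones have growth of order at least $n/\log n$ (14).*

*We also recall a recent preprint of Shah and Urschel showing that some row order always gives polynomial growth. We have not been able to consult it, and nothing here depends on it.

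## Nested Partitions and the Nyström Error

Let $G$ be a real $n\times n$ symmetric positive-semidefinite (SPSD) matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and write $[k]=\{1,\dots,k\}$. For $I\subset[n]$, with complement $\bar I$ and principal submatrix $G_I$, the error of the Nyström approximation is

$$E_I=G-G_{[n]\times I}\,G_I^{+}\,G_{I\times[n]}.$$

We use two standard descriptions of this matrix. If $G=AA^T$ and $\Pi_I$ is the orthogonal projector onto the span of the rows of $A$ indexed by $I$, then

$$E_I=A(\mathrm{Id}-\Pi_I)A^T. \qquad\textbf{[1]}$$

Hence $E_I$ is SPSD and decreases as $I$ grows. If $G$ is positive definite, the nonzero block of $E_I$ is a Schur complement, equal to the inverse of $(G^{-1})_{\bar I}$. Its spectral norm is therefore

$$\|E_I\|_2=1/\lambda_{\min}\big((G^{-1})_{\bar I}\big). \qquad\textbf{[2]}$$

Our two benchmarks at rank $k$ are the eigenvalue tail and the error of the best subset:

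$$\tau_k=\sum_{j>k}\lambda_j,\qquad \mathrm{opt}_k=\min_{|J|=k}\operatorname{tr}E_J .$$

For $k\le\operatorname{rank}G$, let $p_k(I)\propto\det G_I$ on sets of size $k$. The proof of Theorem 1 of ref. 1 (see also ref. 2) shows that

$$\mathbb E_{I\sim p_k}\operatorname{tr}E_I\le(k+1)\tau_k. \qquad\textbf{[3]}$$

In particular, $\tau_k\le\mathrm{opt}_k\le(k+1)\tau_k$.

An *ordering* is a permutation of $[n]$, and $I_k$ denotes the set of its first $k$ entries. We prove lower bounds for $\|E_{I_k}\|_2$ and upper bounds for $\operatorname{tr}E_{I_k}$. Each therefore also holds in the Frobenius norm used in ref. 1, which lies between the two.

Nesting already has a cost for $n=3$. Take eigenvalues $1,\varepsilon,\varepsilon^2$, with respective eigenvectors

$$\tfrac12(\sqrt2,1,1),\qquad \tfrac1{\sqrt2}(0,1,-1),\qquad \tfrac12(\sqrt2,-1,-1),$$

and let $\varepsilon\to0$. At rank 1, the ratio of error to tail tends to 1 if index 1 is selected and to 3 otherwise. At rank 2, it tends to 2 if index 1 is omitted and to 4 otherwise. To meet the factors 2 and 3 of Eq. **3**, an ordering would have to put index 1 both first and last.

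## Main Results

Our lower bounds rest on an elementary test: a vector that vanishes on the landmarks certifies a part of the kernel that they miss.

**Lemma 1.** *Let $G=FDF^T$ with $D=\operatorname{diag}(d_1,\dots,d_n)$ positive definite. If $x\neq0$ and $Fx$ vanishes on $I$, then*

$$\|E_I\|_2\ \ge\ \frac{\|Fx\|^2}{\sum_j x_j^2/d_j}. \qquad\textbf{[4]}$$

*Proof:* Put $A=FD^{1/2}$ and $z=D^{-1/2}x$. Since $Az=Fx$ vanishes on $I$, we have $\Pi_Iz=0$, and so $\mathrm{Id}-\Pi_I\succeq zz^T/\|z\|^2$. Eq. **1** gives $E_I\succeq(Fx)(Fx)^T/\|z\|^2$. ∎

### A Kernel That Defeats Every Ordering

Fix an integer $m\ge8$, and set

$$h=\lceil2\log_2m\rceil+1,\qquad n=mh.$$

Divide $[n]$ into consecutive blocks $B_1,\dots,B_h$ of size $m$, and let $B_0=B_{h+1}=\emptyset$. Let $N$ be the matrix with $N_{ps}=1$ when $p$ lies in the block following that of $s$, and $N_{ps}=0$ otherwise. Define

$$G=LDL^T,\qquad L=\mathrm{Id}-\frac2mN,\qquad D=\operatorname{diag}(d_j),\quad d_j=(2m^2)^{-j}. \qquad\textbf{[5]}$$

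The matrix $L$ is unit lower triangular, and

$$(Lx)_p=x_p-\frac2m\sum_{s\in B_{i-1}}x_s\qquad(p\in B_i). \qquad\textbf{[6]}$$

**Theorem 1.** *For the kernel of Eq. **5**, every ordering has a rank $1\le k\le n-1$ at which*

$$\|E_{I_k}\|_2\ \ge\ \frac{m^2}{16}\,\mathrm{opt}_k\ \ge\ \Big(\frac{n}{8\log_2n}\Big)^2\mathrm{opt}_k .$$

*The same bounds hold with $\tau_k$ in place of $\mathrm{opt}_k$.*

As in Kahan's example (6), $L$ has small off-diagonal entries and a large inverse, so the natural order fails at the end. The additional feature here is that the other orders fail as well. To avoid the final loss, an ordering must leave out an index of some block and take an index $q$ of the next block early. The coupling between blocks has rank one, which prevents it from going back for the omitted index in time. It then pays a factor of order $m^2$ at rank $q-1$. Different choices of $q$ are exposed at different ranks, which is why the example is compatible with Eq. **3**.

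*Proof:* The second inequality holds because $h\le2\log_2(2m)\le2\log_2n$. We prove the first in four steps.

*Step 1: The benchmark.* By Eq. **1** and triangularity, $E_{[k]}=\sum_{j>k}d_j(Le_j)(Le_j)^T$. We have $\|Le_j\|^2\le1+4/m\le3/2$ and $\sum_{j>k}d_j\le\frac43d_{k+1}$. Hence $\mathrm{opt}_k\le2d_{k+1}$.

Suppose that some ordering satisfies $\|E_{I_k}\|_2<(m^2/16)\,\mathrm{opt}_k$ for all $1\le k\le n-1$. For all these $k$ it follows that

$$\|E_{I_k}\|_2<\frac{m^2}{8}\,d_{k+1}<d_k. \qquad\textbf{[7]}$$

*Step 2: Two rules.* Call an index $s\le k$ with $s\notin I_k$ a *gap* at rank $k$. At every rank $1\le k\le n-1$, the following hold.

(a) *No block contains two gaps.* If $s$ and $s'$ were gaps in one block, then $x=e_s-e_{s'}$ would satisfy $Lx=x$, which vanishes on $I_k$. Lemma 1 would give $\|E_{I_k}\|_2\ge d_k$, contrary to Eq. **7**.

(b) *If $B_i$ contains a gap, then $I_k$ meets $B_{i+1}$.* For a gap $s\in B_i$, the vector $Le_s$ is supported on $\{s\}\cup B_{i+1}$ and has norm at least 1. If $I_k$ missed $B_{i+1}$, Lemma 1 would give $\|E_{I_k}\|_2\ge d_s\ge d_k$.

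*Step 3: The blocks are taken in order.* We claim that $I_{im}=[im]$ for $0\le i\le h-1$. Otherwise, let $i\ge1$ be the first failure. Every gap at rank $im$ then lies in $B_i$. By (a) there is exactly one, say $s$, and by (b)

$$I_{im}=\big([im]\setminus\{s\}\big)\cup\{q\}\qquad\text{for some }q\in B_{i+1}.$$

Consider the rank $k=q-1$, and let $C=\{im+1,\dots,k\}$, a possibly empty subset of $B_{i+1}$. The set $I_k$ is obtained from $I_{im}$ by adding exactly $|C|$ indices. By (a), $C$ contains at most one gap at rank $k$. There are thus two cases:

1. The added indices are exactly those of $C$.
2. They are those of $C\setminus\{a\}$, for a gap $a\in C$, together with one further index $b$. Rule (b), applied to $a$, forces $b\in B_{i+2}$.

In both cases $s\notin I_k$. Define $x$ by

$$x_s=m/2,\qquad x_p=1\ \text{ for }p\in(C\cap I_k)\cup\{q\},\qquad x_a=-|C|\ \text{ in case 2},$$

with all other entries zero. We check from Eq. **6** that $y=Lx$ vanishes on $I_k$.

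- On $[im]$ we have $y=x$, whose only nonzero entry there is $y_s=m/2$.
- On $B_{i+1}$ we have $y_p=x_p-1$, which is zero for $p\in I_k$.
- In case 2 the entries of $x$ on $B_{i+1}$ sum to zero, so $y_b=0$.

The vector $x$ is supported on $[k+1]$, with $x_{k+1}=1$. Since $|C|\le m-1$,

$$\sum_{j\le k}x_j^2\le\frac{m^2}{4}+|C|+|C|^2\le2m^2 .$$

Therefore $\sum_jx_j^2/d_j\le1/d_{k+1}+2m^2/d_k=2/d_{k+1}$. As $\|y\|^2\ge m^2/4$, Lemma 1 gives $\|E_{I_k}\|_2\ge m^2d_{k+1}/8$. This contradicts Eq. **7** and proves the claim.

*Step 4: The last rank.* By the claim, the one index $p$ missing from $I_{n-1}$ lies in $B_h$. Since $Le_p=e_p$, Lemma 1 gives $\|E_{I_{n-1}}\|_2\ge d_p\ge d_n$.

On the other hand, $L^{-1}=\sum_{j<h}(2/m)^jN^j$ and $(N^{h-1})_{n1}=m^{h-2}$. Hence

$$(L^{-1})_{n1}=2^{h-1}/m\ge m,\qquad (G^{-1})_{11}=\sum_j(L^{-1})_{j1}^2/d_j\ge m^2/d_n .$$

Omitting index 1 therefore gives $\mathrm{opt}_{n-1}\le1/(G^{-1})_{11}\le d_n/m^2$. The ordering loses a factor of at least $m^2$ at rank $n-1$, contrary to assumption. ∎

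### The Cost of Serving Several Ranks

We next show that Theorem 1 is optimal up to its logarithmic factor. The same is true when only some ranks matter, in which case each further rank costs roughly another $K$.

**Theorem 2.** *Let $1\le r\le K$ be integers.*

*(i) For every SPSD matrix $G$ of order greater than $K$, and every set $R\subset[K]$ of at most $r$ ranks, some ordering satisfies*

$$\operatorname{tr}E_{I_k}\le\Big(\sum_{l\in R}(l+1)\Big)\tau_k\le r(K+1)\,\tau_k\qquad\text{for all }k\in R. \qquad\textbf{[8]}$$

*(ii) There are a positive-definite matrix $G$ and a set $R\subset[K]$ of at most $r$ ranks such that every ordering satisfies*

$$\|E_{I_k}\|_2\ge\frac{rK}{512\log_2^2(2r)}\,\tau_k>0\qquad\text{for some }k\in R. \qquad\textbf{[9]}$$

Part (i) is a short consequence of published results, and we claim no novelty for it. It uses the following fact.

**Lemma 2 [Borcea–Brändén–Liggett (15)].** *For any SPSD matrix $G$, there is a random ordering such that $I_k\sim p_k$ for every $k\le\operatorname{rank}G$.*

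Indeed, the measure proportional to $\det G_I$ on all subsets is determinantal, and hence strongly Rayleigh (ref. 15, Proposition 3.5). For such a measure, the law conditioned on size $k$ stochastically dominates the law conditioned on size $k-1$, whenever both sizes have positive probability (ref. 15, Theorem 4.19). Strassen's theorem (16) couples $p_{k-1}$ and $p_k$ so that $I_{k-1}\subset I_k$. We chain these couplings and append any remaining indices arbitrarily.

Part (ii) requires a way to magnify the errors without adding to the ranks that are tested. We do this by replacing each index with a copy of the simplex that underlies the usual single-rank lower bounds (2, 11).

**Lemma 3.** *Let $G$ be positive definite of order $n\ge2$, and let $T\ge1$. Suppose that every ordering has $\|E_{I_k}\|_2\ge T\tau_k$ for some $k\in[n-1]$. Then for each integer $b\ge1$ there is a positive-definite matrix $G'$ of order $nb$ on which every ordering loses a factor of at least $bT/2$, in the same sense, at one of the ranks $n(b-1)+k$ with $k\in[n-1]$.*

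*Proof:* Let $P$ be the $b\times b$ matrix with all entries $1/b$, let $M=bT\operatorname{tr}G$, and set

$$G'=G\otimes P+M\,\mathrm{Id}\otimes(\mathrm{Id}-P).$$

Its indices form $n$ groups of size $b$. Its eigenvalues are $M$, repeated $n(b-1)$ times, followed by those of $G$. Its tail at rank $n(b-1)+k$ is thus $\tau_k$. Its inverse is

$$(G')^{-1}=G^{-1}\otimes P+M^{-1}\,\mathrm{Id}\otimes(\mathrm{Id}-P).$$

Consider the last $n-1$ indices of an ordering. If two lie in the same group, the difference of their coordinate vectors is an eigenvector of $(G')^{-1}$ with eigenvalue $1/M$. By Eq. **2**, the error at rank $n(b-1)+1$ is then at least $M\ge bT\tau_1$.

Otherwise these indices lie in distinct groups. They define an ordering of the groups, with the remaining group placed first. Let $I_k$ be a prefix of this ordering with $\|E_{I_k}\|_2\ge T\tau_k$ for $G$. At rank $n(b-1)+k$, the unselected indices of $G'$ consist of one index from each group outside $I_k$. The corresponding principal submatrix of $(G')^{-1}$ is

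$$\frac1b\,(G^{-1})_{\bar I_k}+\frac{1-1/b}{M}\,\mathrm{Id}.$$

Since $M\ge b\|E_{I_k}\|_2$, its least eigenvalue is at most $2/(b\|E_{I_k}\|_2)$. Eq. **2** completes the proof. ∎

*Proof of Theorem 2:* For (i), use the ordering of Lemma 2. Its error is zero at ranks $k\ge\operatorname{rank}G$, so we may discard these from $R$. Eq. **3** gives

$$\mathbb E\sum_{k\in R}\frac{\operatorname{tr}E_{I_k}}{\tau_k}\le\sum_{k\in R}(k+1).$$

Some ordering satisfies this inequality without the expectation, and each term on the left is then bounded by the right side.

For (ii), first let $r\ge55$. Write $n(m)$ for the order of the kernel in Eq. **5**, so that $n(8)=56$ and $n(m+1)\le2n(m)$. Choose the largest $m$ with $n=n(m)\le r+1$. Then $r/2\le n\le2r$. Apply Lemma 3 to Theorem 1 with

$$b=\Big\lfloor\frac{K+1}{n}\Big\rfloor\ge\frac{K}{2n}.$$

There are $n-1\le r$ tested ranks, none exceeding $nb-1\le K$. The loss is at least

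$$\frac b2\cdot\frac{n^2}{64\log_2^2n}\ \ge\ \frac{nK}{256\log_2^2n}\ \ge\ \frac{rK}{512\log_2^2(2r)}.$$

For $r\le54$, apply Lemma 3 to the $2\times2$ identity, with $T=1$ and $b=\lfloor(K+1)/2\rfloor$. At a single rank, the loss is at least $K/8$, which exceeds the factor in Eq. **9**. ∎

### The Error at a Typical Rank

The preceding results concern the worst rank of an ordering. If a fraction $\delta$ of the ranks may be ignored, a linear factor is again attainable. However, no ordering method can guarantee more than a logarithmic improvement on it.

**Theorem 3.** *Let $n\ge2$ and $0<\delta<1$.*

*(i) Every SPSD matrix of order $n$ has an ordering with $\operatorname{tr}E_{I_k}\le\delta^{-1}(k+1)\tau_k$ at all but at most $\delta n$ ranks.*

*(ii) Let $G=Q\operatorname{diag}(n^{-1},n^{-2},\dots,n^{-n})Q^T$, where $Q$ is a Haar-distributed orthogonal matrix. With probability at least $1-2^{-(n-1)/2}$, every ordering satisfies*

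$$\|E_{I_k}\|_2\ge\frac{\delta\,(k+1)}{11\ln n}\,\tau_k \qquad\textbf{[10]}$$

*at all but at most $\delta n$ ranks.*

*Proof:* For (i), Lemma 2 and Eq. **3** give an ordering for which the ratios $\operatorname{tr}E_{I_k}/((k+1)\tau_k)$, over $k<\operatorname{rank}G$, sum to at most $n$, and the later errors vanish. At most $\delta n$ of these ratios can exceed $1/\delta$.

For (ii), first fix an ordering that does not depend on $Q$. For $k\in[n-1]$, let $x^{(k)}\in\mathbb R^{k+1}$ be a unit null vector of $Q_{I_k\times[k+1]}$. Almost surely it is unique up to sign. Let $\xi_k$ be the square of its last coordinate.

With $d_j=n^{-j}$, we have $\tau_k\le2d_{k+1}$. Lemma 1, applied to $x^{(k)}$ padded with zeros, gives $\|E_{I_k}\|_2\ge d_{k+1}/(\xi_k+1/n)$. Hence

$$\frac{(k+1)\tau_k}{\|E_{I_k}\|_2}\le2(k+1)\xi_k+2. \qquad\textbf{[11]}$$

The variables $\xi_1,\dots,\xi_{n-1}$ are independent. To see this, multiply the first $k+1$ columns of $Q$ on the right by an independent Haar orthogonal matrix. This preserves the law of $Q$ and leaves $\xi_l$ unchanged for every $l>k$. Conditionally on $Q$, it makes the direction of $x^{(k)}$ uniform. Thus $\xi_k$ is independent of $(\xi_l)_{l>k}$, and is distributed as $g_1^2/\|g\|^2$ for a standard Gaussian vector $g\in\mathbb R^{k+1}$.

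The variable $\|g\|^2$ has mean $k+1$ and is independent of that ratio. Jensen's inequality therefore gives

$$\mathbb E\,e^{(k+1)\xi_k/4}\le\mathbb E\,e^{g_1^2/4}=\sqrt2.$$

By independence and Markov's inequality,

$$\mathbb P\Big(\sum_k(k+1)\xi_k\ge4n\ln n\Big)\le2^{(n-1)/2}\,n^{-n}.$$

There are $n!\le2^{1-n}n^n$ orderings. With the stated probability, Eq. **11** thus yields

$$\sum_{k=1}^{n-1}\frac{(k+1)\tau_k}{\|E_{I_k}\|_2}\le8n\ln n+2n\le11\,n\ln n$$

for all of them simultaneously. At most $\delta n$ terms can exceed $11\delta^{-1}\ln n$. ∎

### Remarks and Discussion

Theorem 1 applies to every realization of a randomized rule, and so separates two kinds of guarantee. By Lemma 2, a random ordering can satisfy Eq. **3** in expectation at every rank. On the kernel of Eq. **5**, that same ordering, with probability one, exceeds $(k+1)\tau_k$ at some rank by a factor of order at least $n/\log^2n$.

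The theorem also limits column-pivoted QR factorization. Take $X=D^{1/2}L^T$. After $k$ steps, the trailing block satisfies $\|R_{22}\|_2^2=\|E_{I_k}\|_2$. Under any pivoting strategy there is therefore a step at which $\|R_{22}\|_2$ is at least $n/(8\log_2n)$ times what another permutation achieves at that step.

Rapid spectral decay is necessary for a nearly quadratic loss. Suppose that $\tau_K>0$, and put $\Delta=\log_2(\tau_1/\tau_K)$. Mark rank 1, and then mark each subsequent rank up to $K$ at which the tail first falls below half its value at the previous mark. There are at most $1+\Delta$ marks. Applying Eq. **8** to them, and using monotonicity of the error in between, gives an ordering with

$$\operatorname{tr}E_{I_k}\le2(1+\Delta)(K+1)\,\tau_k\qquad(1\le k\le K). \qquad\textbf{[12]}$$

A loss of order $K^2/\log^2K$ thus requires $\Delta$ to be of order at least $K/\log^2K$. For polynomially decaying tails, a factor $O(K\log K)$ suffices.

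Two questions remain open. We do not know where between $K^2/\log^2K$ and $K^2$ the true worst case lies. Nor do our lower bounds cover an ordering that may use more than $k$ landmarks when it is compared with rank $k$.

## Large Datasets and Gaussian Kernels

In Eq. **5** the tested ranks extend to $n-1$, but the obstruction persists when the dataset is much larger than the rank. Repeat every data point $t$ times. All errors and eigenvalue tails are multiplied by $t$, and selecting a second copy of a point only wastes a step. Theorem 1 therefore holds, at ranks below $n$, for datasets of size $tn$ with $t$ arbitrary.

The obstruction also occurs for the Gaussian kernel $\exp(-\|u-v\|^2/2)$, provided that the dimension may grow.

**Corollary.** *For $m$ and $n$ as in Theorem 1, there is a finite list of points in $\mathbb R^n$, with repetitions, whose Gaussian kernel matrix has the following property. Every ordering satisfies $\|E_{I_k}\|_2\ge(m^2/32)\,\mathrm{opt}_k>0$ for some $k\le n$.*

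*Proof:* Let $a_1,\dots,a_n\in\mathbb R^n$ have the Gram matrix $G$ of Eq. **5**. Take the points $ta_1,\dots,ta_n$, together with $\nu\ge m^2\operatorname{tr}G/\min_iG_{ii}$ copies of the origin. There are $n+1$ distinct points, so $\mathrm{opt}_k>0$ for $k\le n$.

Selecting the origin leaves an error supported on the other $n$ points, with entries

$$H(t)_{ij}=e^{-t^2\|a_i-a_j\|^2/2}-e^{-t^2(\|a_i\|^2+\|a_j\|^2)/2}=t^2G_{ij}+O(t^4).$$

If an ordering starts with $ta_i$, the copies of the origin alone give a spectral error of at least $\nu(1-e^{-t^2G_{ii}})$. Its ratio to $\operatorname{tr}H(t)\ge\mathrm{opt}_1$ tends to a limit of at least $m^2$ as $t\to0$.

If an ordering starts with the origin, order the points $ta_i$ by their appearance. The error at rank $k+1$ is at least the error of $H(t)$ on the first $k$ of these points. The optimal error at rank $k+1$ is at most that of $H(t)$ at rank $k$. Since $t^{-2}H(t)\to G$ and $G$ is positive definite, the finitely many ratios of error to optimal error for $H(t)$ converge to those for $G$. For sufficiently small $t$, Theorem 1 gives the result. ∎

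## Summary

We have determined, up to a squared logarithm, the best guarantee available to any method that selects Nyström landmarks by ordering the data. Determinantal sampling attains the factor $k+1$ at any one rank $k$. An ordering that must serve $r$ ranks up to $K$ can guarantee $r(K+1)$, and cannot guarantee better than order $rK/\log^2(2r)$. Over all ranks, the loss is nearly quadratic even against the best subsets, and even for Gaussian kernels. Hence no choice of statistic can give the sorting strategy of Belabbas and Wolfe the guarantee of their sampling strategy at all ranks.
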